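# On the learning rules that markets select under misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

I characterize when a complete market selects Bayes' rule among nearby learning rules, and I identify cases in which it selects a specific degree of under-reaction. Agents learn over a smooth, finite-dimensional family of i.i.d. models on finitely many states, and reweight models by a smooth function of the likelihood ratio. The truth is stationary and mixing. It need not belong to the family, but its best approximation in the family is unique, interior and non-degenerate.

A Bayesian survives against all nearby rules if and only if White's information matrix equality holds and the variance ratio $V$ of the score equals one. If either condition fails, there are rules arbitrarily close to Bayes' that drive him out almost surely. When the family is affine in the parameter and $1<V<2$, the market selects the under-reacting rule that gives weight $2\sqrt{2-V}/(\sqrt V+\sqrt{2-V})$ to the Bayesian posterior. This rule drives out Bayes' rule and every other degree of under-reaction, and survives against every smooth rule of moderate curvature. Both results follow from an almost-sure formula for relative likelihoods, in which a rule matters only through its slope and its curvature.

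**Keywords:** misspecified learning, under-reaction, market selection, information matrix.

**JEL Classification:** C11, D53, D83, G1, G4

## 1 Introduction

A classical defence of Bayes' rule is evolutionary: traders who learn in other ways lose their wealth to those who follow it. Sandroni (2000) and Blume and Easley (2006) support this view when the Bayesian can learn the truth. Massari (2020) shows that it can fail under misspecification. With finitely many models, an agent who averages his prior with the Bayesian posterior never vanishes against a Bayesian. He drives the Bayesian out if he under-reacts enough and the empirical distribution lies in the convex hull of the models without being one of them.

Two questions remain. Which misspecifications make Bayes' rule vulnerable to an arbitrarily small change? And when Bayes' rule is not selected, what is? Average accuracy cannot answer them, because rules that converge to the same model have the same average accuracy.

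I address both questions with a continuum of models $\pi_\theta$ and a truth that may be serially dependent. Let $\mu_{t-1}$ be an agent's belief about $\theta$ before he observes the state $\sigma_t$, and let $p_t=\int\pi_\theta\,d\mu_{t-1}$ be his forecast.

**Definition 1.** *A **smooth rule** is a $C^3$ function $\psi$ with $\psi(0)=0$ and $\psi'>0$. An agent who uses it updates by*

$$\mu_t(\theta)\ \propto\ \mu_{t-1}(\theta)\,\exp\psi\!\left(\ln\frac{\pi_\theta(\sigma_t)}{p_t(\sigma_t)}\right).$$

*Its **slope** is $a:=\psi'(0)$ and its **curvature** is $b:=\psi''(0)/\psi'(0)$.*

The class contains Bayes' rule, Grether's (1980) power weighting of the likelihood, and the under-reaction of Epstein (2006) and Epstein et al. (2010).

The central result is Theorem 1. Suppose that a rule satisfies a stability condition and that its beliefs settle on the best model. Then its likelihood ratio against Bayes' rule is almost surely $t^{\Gamma(a,b)+o(1)}$, and I compute $\Gamma$ in closed form. Three results on survival follow.

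- Bayes' rule resists all nearby rules exactly when two moment conditions hold: the information matrix equality of White (1982), and a unit variance ratio for the score (Theorem 2).
- For affine families, the ranking of all rules with $|\psi''|<\psi'$ is explicit. A variance ratio between one and two selects an interior degree of under-reaction (Theorem 3).
- For general families, under-reaction stronger than a critical level beats Bayes' rule exponentially. For weaker under-reaction, one explicit inequality decides who survives whenever beliefs settle (Theorem 4).

The closest work in economics uses finitely many models. Besides Massari (2020), Bottazzi et al. (2023) study market selection among four learning processes. Bervoets et al. (2025) show that vanishing weights on the Bayesian posterior lead to the best mixture of the models. In machine learning, Orseau et al. (2017) bound the regret of the under-reacting rule on every path. With a continuum of models, Blume and Easley (2006) compare well-specified Bayesians through terms of order $\ln t$. I work at the same scale.

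The idea that a failure of the information matrix equality leaves room to improve on Bayes comes from statistics. Fushiki (2005) shows it for bootstrap prediction and Müller (2013) for decisions about the pseudo-true parameter. Grünwald and de Rooij (2005) compute the expected loss of maximum likelihood forecasts in misspecified exponential families. Watanabe (2009) computes the expected loss of power posteriors with i.i.d. data, and his formula is the counterpart in expectation of the case $b=0$ below.

What I add is the treatment of rules with $b\neq0$, serial dependence, and the almost-sure statements that survival requires. When $b\ne0$, the posterior depends on the agent's own past forecasts and on the order of the data, so it is not a function of the likelihood. This feedback determines the selected degree of under-reaction.

## 2 The model

The economy is that of Massari (2020). Time is discrete and the state $\sigma_t$ lies in a finite set $\mathcal S$. A partial history is $\sigma^t=(\sigma_1,\dots,\sigma_t)$, and $P$ is the true measure on paths. Markets are complete, and $q(\sigma^t)$ is the date-zero price of consumption at $\sigma^t$. Agent $i$ has beliefs $p^i$ and maximizes $E_{p^i}\sum_t\beta^tu_i(c^i_t)$ on his budget set. The discount factor $\beta\in(0,1)$ is common. All results apply to any competitive equilibrium in which each agent has positive wealth.

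**A1** Each $u_i$ is $C^1$, increasing and strictly concave, with $u_i'(c)\to\infty$ as $c\downarrow0$.

**A2** The aggregate endowment always lies in a fixed interval $[f,F]$, with $0<f\le F<\infty$.

### 2.1 Beliefs

Agents share a family of i.i.d. models and observe the same path.

**A3** $\Theta\subset\mathbb R^d$ is compact and convex, with non-empty interior. Each $\pi_\theta(s)$ is strictly positive and $C^3$ on a neighbourhood of $\Theta$. Each agent's prior has a strictly positive $C^1$ density $\mu_0$ on $\Theta$. Priors may differ across agents.

**A4** Under $P$, states are stationary and strongly mixing with coefficients $O(n^{-4})$. Their marginal $P^*$ has full support.

A4 covers i.i.d. states, and functions of stationary, irreducible, aperiodic finite Markov chains. Write $E$ for expectation under $P$, and put $\ell_\theta:=\ln\pi_\theta$ and $K(\theta):=E\,\ell_\theta(\sigma_1)$.

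**A5** $K$ has a unique maximizer $\theta^*$, which is interior. With $g:=\nabla\ell_{\theta^*}$ and $g_t:=g(\sigma_t)$, the following matrices are positive definite:

$$H:=-\nabla^2K(\theta^*),\qquad J:=E\,g_1g_1^\top,\qquad \Omega:=\lim_{t\to\infty}\frac1t\operatorname{Var}\sum_{\tau\le t}g_\tau .$$

The *information matrix equality* is $J=H$. The *variance ratio* is

$$V:=\tfrac1d\operatorname{tr}(J^{-1}\Omega).$$

Independent states give $\Omega=J$, and correct specification gives $\Omega=J=H$.

After a linear change of parameter, I take $H=I$ and $J=\operatorname{diag}(r_1,\dots,r_d)$. I write $\omega_i:=\Omega_{ii}$ in these coordinates. The $r_i$ are the eigenvalues of $H^{-1}J$.

An agent with rule $\psi$ has beliefs $p^\psi(\sigma^t):=\prod_{\tau\le t}p_\tau(\sigma_\tau)$. The leading cases are the following.

| Rule | $\psi(y)$ | $a$ | $b$ |
|---|---|---|---|
| Bayes (agent B) | $y$ | $1$ | $0$ |
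| Grether | $ay$ | $a$ | $0$ |
| Under-reaction (agent NB) | $\psi_\alpha(y):=\ln(1-\alpha+\alpha e^y)$ | $\alpha$ | $1-\alpha$ |

In the last row, $\alpha\in(0,1)$ and $\mu_t$ is the average of $\mu_{t-1}$ and its Bayesian update, with weight $\alpha$ on the latter.

A rule is only ever evaluated on $\mathcal I:=[-\bar y,\bar y]$, where $\bar y:=\max_{s,\theta,\theta'}|\ell_\theta(s)-\ell_{\theta'}(s)|$. I identify rules with their restrictions to $\mathcal I$, and measure distances between them in $C^2(\mathcal I)$.

**Definition 2.** *A smooth rule is **moderate** if $|\psi''|<\psi'$ on $\mathcal I$.*

Every rule in the table is moderate, and so is every smooth rule close enough to one of them.

### 2.2 Accuracy and survival

**Definition 3.** *Agent $i$ **vanishes** on a path if $c^i_t\to0$. Otherwise he **survives**.*

All comparisons below refer to two-agent economies. The following fact is standard (Sandroni, 2000; Blume and Easley, 2006).

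**Proposition 1.** *Under **A1–A3**, agent $i$ vanishes against agent $j$ on a path if and only if $p^i(\sigma^t)/p^j(\sigma^t)\to0$.*

*Proof.* The first-order conditions make $p^i(\sigma^t)/p^j(\sigma^t)$ a constant multiple of $u_j'(c^j_t)/u_i'(c^i_t)$. If this ratio tends to zero, then $u_i'(c_t^i)\to\infty$, because $u_j'(c^j_t)\ge u_j'(F)>0$. Hence $c^i_t\to0$. Conversely, if $c^i_t\to0$, then eventually $c^j_t\ge f/2$, and the ratio tends to zero. □

## 3 Relative accuracy of $p^\psi$ and $p^B$

When the forecast equals $\pi_{\theta^*}$, the log-weight of model $\theta$ relative to $\theta^*$ grows at the average rate

$$G_\psi(\theta):=E\,\psi\big(\ell_\theta(\sigma_1)-\ell_{\theta^*}(\sigma_1)\big).$$

Since $Eg_1=0$, both $G_\psi$ and its gradient vanish at $\theta^*$. Its Hessian there is $-aM$, where $M:=H-bJ$.

**Definition 4.** *A rule is **stable** if $G_\psi(\theta)<0$ for all $\theta\neq\theta^*$ and $|b|r_i<1$ for all $i$. It **settles** on a path if $\mu_t$ converges weakly to the point mass at $\theta^*$.*

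These properties hold automatically in the two settings of main interest.

**Proposition 2.** *Under **A3–A5**:*

*(a) every smooth rule in some neighbourhood of Bayes' rule is stable and settles $P$-a.s.;*

*(b) if $\pi_\theta$ is affine in $\theta$, then $J=H$, and every moderate rule is stable and settles $P$-a.s.*

Part (b) includes the usual multinomial prior, on any compact convex subset of the interior of the simplex that satisfies A5.

**Theorem 1.** *Assume **A3–A5** and let $\psi$ be stable. Almost surely on the event that $\psi$ settles,*

$$\ln\frac{p^\psi(\sigma^t)}{p^B(\sigma^t)}=\Gamma(a,b)\ln t+\Delta_b(t)+O(1),$$

*where*

$$\Gamma(a,b):=\frac12\sum_{i=1}^d\left[\frac{b\,r_i\,\omega_i}{1-b^2r_i^2}-\frac{b\,r_i}{1-b\,r_i}+\frac{1-a}{a}\cdot\frac{r_i-1}{1-b\,r_i}\right].\tag{1}$$

*The process $\Delta_b$, defined on an extension of the probability space, depends on the rule only through $b$. Moreover, $\Delta_0=0$. For $b\ne0$, almost surely, $\Delta_b(t)=o(\ln t)$, $\limsup\Delta_b(t)=+\infty$ and $\liminf\Delta_b(t)=-\infty$.*

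The prior, and every feature of the rule other than $a$ and $b$, affect only the bounded term. The proof is in the Appendix.

## 4 Agents' survival

The first result identifies the misspecifications under which Bayes' rule resists small deviations.

**Theorem 2.** *Under **A1–A5**:*

*(i) if $J=H$ and $V=1$, agent B survives $P$-a.s. against every smooth rule in some neighbourhood of Bayes' rule;*

*(ii) otherwise, every neighbourhood of Bayes' rule contains a smooth rule against which agent B vanishes $P$-a.s.*

*With i.i.d. states, the condition in (i) reduces to $J=H$.*

*Proof.* By Proposition 2(a), Theorem 1 applies almost surely to every rule near Bayes'.

(i) Here $r_i=1$ and $\sum_i\omega_i=d$, so $\Gamma=-\frac d2\,b^2/(1-b^2)$. If $b\neq0$, the rival vanishes. If $b=0$, the log-likelihood ratio is bounded and both agents survive.

(ii) The rules $\psi(y)=ay+\frac{ab}2y^2$ approach Bayes' rule as $(a,b)\to(1,0)$. It is therefore enough to find points arbitrarily close to $(1,0)$ at which $\Gamma>0$. With $\varepsilon:=(1-a)/a$, formula (1) gives

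$$2\Gamma=\varepsilon\sum_i(r_i-1)+b\sum_ir_i(\omega_i-1)+\varepsilon b\sum_ir_i(r_i-1)-b^2\sum_ir_i^2+O(|b|^3+|\varepsilon|b^2).$$

If either linear coefficient is non-zero, move along that coordinate with the appropriate sign.

Suppose that both are zero. Then $J\ne H$, since otherwise the second coefficient would force $V=1$. Because $\sum_i(r_i-1)=0$, we have $\sum_ir_i(r_i-1)=\sum_i(r_i-1)^2>0$. Taking $b=\varepsilon^2$ gives

$$2\Gamma=\varepsilon^3\sum_i(r_i-1)^2+O(\varepsilon^4),$$

which is positive for small $\varepsilon>0$. □

The second result says which rule takes the place of Bayes'. It is not restricted to small deviations.

**Theorem 3.** *Assume **A1–A5** and let $\pi_\theta$ be affine in $\theta$. The following hold $P$-a.s.*

*(i) Let $V<2$. A moderate rule with curvature*

$$b^*:=\frac{\sqrt V-\sqrt{2-V}}{\sqrt V+\sqrt{2-V}}$$

*survives against every moderate rule, and drives out every moderate rule with $b\neq b^*$. If $1<V<2$, exactly one under-reacting rule has this curvature, namely*

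$$\alpha^*=\frac{2\sqrt{2-V}}{\sqrt V+\sqrt{2-V}}\in(0,1).$$

*(ii) Let $V\ge2$. Of two moderate rules with different curvatures, the one with the lower curvature vanishes. In particular, stronger under-reaction drives out weaker.*

*(iii) When agents B and NB trade, B vanishes if $V>2-\alpha$, NB vanishes if $V<2-\alpha$, and both survive if $V=2-\alpha$.*

*Proof.* By Proposition 2(b), $r_i=1$ and Theorem 1 applies almost surely to every moderate rule. Formula (1) becomes

$$\Gamma=\frac{d\,b}{2(1-b)}\left[\frac V{1+b}-1\right]=\frac d2\left[1-\frac{2-V}{2(1-b)}-\frac V{2(1+b)}\right],\qquad |b|<1.$$

This does not depend on $a$. Two rules with the same $b$ share both $\Gamma$ and $\Delta_b$, so their log-likelihood ratio is bounded and both survive. Of two rules with different $\Gamma$, the one with the lower value vanishes.

For $V<2$, the second expression is strictly concave in $b$, and is maximized where $(1-b)/(1+b)=\sqrt{(2-V)/V}$. This gives (i), with $\alpha^*=1-b^*$. For $V\ge2$ it is strictly increasing, which gives (ii).

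For (iii), put $b=1-\alpha$ in the first expression. When $\Gamma=0$, the oscillation of $\Delta_b$ and Proposition 1 show that both agents survive. □

In a curved family, a mixture of models can be more accurate than every single model, so an under-reacting agent may never settle. Write $G_\alpha:=G_{\psi_\alpha}$ and define

$$\alpha_c:=\sup\{\alpha\in(0,1):\max_\theta G_\alpha(\theta)>0\},\qquad \sup\emptyset:=0 .$$

**Theorem 4.** *Under **A1–A5**, $\alpha_c<1$, and the following hold $P$-a.s.*

*(i) If $\alpha<\alpha_c$, agent B vanishes, and*

$$\liminf_{t\to\infty}\frac1t\ln\frac{p^{NB}(\sigma^t)}{p^B(\sigma^t)}>0.\tag{2}$$

*(ii) If $\alpha>\alpha_c$, then either (2) holds or agent NB's rule settles. Let*

$$T(\alpha):=\frac1d\sum_{i=1}^d\frac{\alpha\,r_i\,\omega_i}{1-(1-\alpha)^2r_i^2}.$$

*If $T(\alpha)>1$, agent B vanishes in either case. On the event that the rule settles, agent NB vanishes if $T(\alpha)<1$, and both agents survive if $T(\alpha)=1$.*

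The proof is in the Appendix. With independent states, the theorem gives a necessary and sufficient condition for some degree of under-reaction to be rewarded.

**Corollary 1.** *Assume **A1–A5** and i.i.d. states. If $E[\pi_\theta(\sigma_1)/\pi_{\theta^*}(\sigma_1)]>1$ for some $\theta$, agent B vanishes $P$-a.s. for all small enough $\alpha$. Otherwise, agent NB vanishes $P$-a.s. for every $\alpha\in(0,1)$.*

### Discussion

The proof of Theorem 1 shows that, under a stable rule that settles, the mode of the belief moves asymptotically by $t^{-1}(H-bJ)^{-1}$ times the latest score. The slope $a$ cancels. A lower slope weakens the response to each observation, but it keeps the belief more dispersed by the same factor.

Curvature does not cancel. When $J=H$, agent NB's response is damped by the factor $\alpha$, while the variance of his belief is $1/\alpha^2$ times the Bayesian's. His forecast therefore ends up moving $1/\alpha$ times as much as the Bayesian's. The extra movement is noise when states are independent, and it is useful when they are persistent. The weight $\alpha^*$ balances the two effects.

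The results have limits. Selection among rules that settle is polynomial in $t$, and it is slow when $\Gamma$ is small. Theorem 4 does not cover $\alpha=\alpha_c$. For curved families and $\alpha>\alpha_c$, I determine the probability of settling only when $\alpha$ is near one or the second case of Corollary 1 applies.

### 4.1 Examples

*Neglected persistence.* Let $\mathcal S=\{u,d\}$ and $\pi_\theta(u)=\theta\in[.1,.9]$. The truth is a symmetric stationary Markov chain with autocorrelation $\rho\in(-1,1)$. All moderate rules learn the correct marginal, and $V=(1+\rho)/(1-\rho)$.

For $\rho=1/4$, agent NB drives out agent B if $\alpha>1/3$, and is driven out if $\alpha<1/3$. The market selects $\alpha^*=2/(1+\sqrt5)\approx.62$. For $\rho\ge1/3$, more under-reaction is always better.

*Neglected correlation.* The state is the number of defaults on two loans. Agents believe that the defaults are independent, each with probability $\theta\in[.1,.9]$. In truth, periods are i.i.d., each loan defaults with probability $1/2$, and the two defaults have correlation $\rho\in(-1,1)$. Then

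$$r_1=\omega_1=1+\rho,\qquad E[\pi_\theta/\pi_{\theta^*}]=1+\rho(2\theta-1)^2 .$$

By Theorem 2, Bayes' rule resists all nearby rules only if $\rho=0$. If $\rho\le0$, every under-reacting agent vanishes against B. If $\rho>0$, agent B vanishes for every $\alpha\ne\alpha_c$ with

$$(1+\rho)^2(1-\alpha+\alpha^2)>1 .$$

This inequality holds for all $\alpha$ near one, however small the correlation. It holds for every $\alpha$ once $\rho>2/\sqrt3-1\approx.155$.

## 5 Conclusion

In regular parametric learning problems, Bayes' rule resists small smooth deviations exactly when two moment conditions implied by correct specification hold. When the family is affine and the variance ratio lies between one and two, the market selects a definite amount of under-reaction, which can be computed from that ratio alone.

## 6 Appendix

### Notation and preliminary facts

Constants $c,C>0$, and those implicit in $O(\cdot)$, may depend on the rule and the path but not on dates. The symbol $\tilde O(t^u)$ means $O(t^{u+\epsilon})$ for every $\epsilon>0$. "Late" means sufficiently large. Define

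$$L_t(\theta):=\sum_{\tau\le t}\psi\big(\ell_\theta(\sigma_\tau)-\ln p_\tau(\sigma_\tau)\big),\qquad \lambda_t:=\ln\frac{p_t(\sigma_t)}{\pi_{\theta^*}(\sigma_t)},$$

$$\Lambda_t:=\sum_{\tau\le t}\lambda_\tau,\qquad D_t:=\sum_{\tau\le t}|\lambda_\tau|,\qquad R_t(s):=\#\{\tau\le t:\sigma_\tau=s\}-tP^*(s).$$

Let $Z_t$ be the normalizing constant in Definition 1. Then $\mu_t\propto\mu_0e^{L_t}$, and

$$\prod_{\tau\le t}Z_\tau=\int e^{L_t}d\mu_0\ \ge\ c\,t^{-d}\,e^{\max L_t}.\tag{3}$$

For the inequality, note that the first three derivatives of $L_t$ are uniformly $O(t)$. Then integrate over the set $m+(\Theta-m)/t\subset\Theta$, where $m$ maximizes $L_t$.

Replacing $p_\tau$ by $\pi_{\theta^*}$ changes the $\tau$-th term of $L_t$ by $O(|\lambda_\tau|)$ in $C^2(\Theta)$. Hence

$$\|L_t/t-G_\psi\|_{C^2}\le C\,(D_t+|R_t|)/t.\tag{4}$$

I use the following case of Kuelbs and Philipp (1980, Theorem 4). *A bounded, centred, stationary sequence of random vectors with strong mixing coefficients $O(n^{-4})$ can be defined on a richer space, together with a Brownian motion having its long-run covariance, so that the partial sums differ from the Brownian motion by $O(t^{1/2-\delta})$ almost surely, for some $\delta>0$.*

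Apply this to $R_t$ and take $\delta<1/8$. By the reflection principle and Borel–Cantelli, Brownian oscillations on $[t,t+n]$ are almost surely $O(\sqrt{n\ln t})$, both for $n=1$ and for $n=t^{3/4}$. Put $S_t:=\sum_{\tau\le t}g_\tau=\sum_sg(s)R_t(s)$. Almost surely,

$$R_t=\tilde O(t^{1/2}),\qquad S_t=W(t)+O(t^{1/2-\delta}),\qquad \max_{t\le t'\le t+t^{3/4}}|S_{t'}-S_t|=O(t^{1/2-\delta}),\tag{5}$$

where $W$ is a Brownian motion with covariance $\Omega$. From now on I fix a path on which these estimates hold.

**Lemma 1.** *Let $h_\tau:\mathcal S\to\mathbb R$ have $P^*$-mean zero, with $h_\tau=O(1)$ and $h_{\tau+1}-h_\tau=O(1/\tau)$ on a range of dates $[t,t']$. The $h_\tau$ may depend on the path. Then*

$$\sum_{\tau=t}^{t'}h_\tau(\sigma_\tau)=\tilde O(t'^{\,1/2}),\qquad \sum_{\tau=t}^{t'}\frac{h_\tau(\sigma_\tau)}\tau=\tilde O(t^{-1/2}).$$

*Proof.* Write $h_\tau(\sigma_\tau)=\sum_sh_\tau(s)\,(R_\tau(s)-R_{\tau-1}(s))$, sum by parts, and use $R_\tau=\tilde O(\tau^{1/2})$. □

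Fix a closed ball $\mathcal N$ centred at $\theta^*$, inside the interior of $\Theta$, on which $\nabla^2K\preceq-H/2$. Given $c_0>0$, call a date $t$ **good** if there is $m_t\in\mathcal N$ with

$$L_t(\theta)\le L_t(m_t)-c_0t\,|\theta-m_t|^2\quad\text{for all }\theta\in\Theta.\tag{6}$$

At good dates put $x_t:=m_t-\theta^*$ and $A_t:=-\nabla^2L_t(m_t)/t$, so that $2c_0I\preceq A_t\preceq CI$. Good dates arise from the following elementary fact.

**(F)** *Let $\Phi\in C^2(\Theta)$ have $\theta^*$ as its unique maximizer, with negative definite Hessian there. There are $\eta,c_0,C>0$ and a ball around $\theta^*$ inside $\mathcal N$ with the following property. If $\|\tilde\Phi-\Phi\|_{C^2}=\epsilon\le\eta$, then $\tilde\Phi$ has a unique critical point $m$ in that ball, $|m-\theta^*|\le C\epsilon$, and $\tilde\Phi(\theta)\le\tilde\Phi(m)-c_0|\theta-m|^2$ on $\Theta$.*

Indeed, $\tilde\Phi$ is uniformly strongly concave on a small ball around $\theta^*$, and its gradient at $\theta^*$ is $O(\epsilon)$. Outside the ball of half the radius, $\Phi$ is below its maximum by a fixed amount.

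**Lemma 2.** *Let $t$ be a late good date.*

*(a) $\ln\int e^{L_t}d\mu_0=L_t(m_t)-\frac d2\ln t+O(1)$.*

*(b) Under $\mu_t$, the vector $\theta-m_t$ has mean $O(1/t)$, second-moment matrix $(tA_t)^{-1}+O(t^{-3/2})$, and third absolute moment $O(t^{-3/2})$. Hence $p_{t+1}=\pi_{m_t}+O(1/t)$.*

*(c) If $t+1$ is also good, then $A_{t+1}-A_t=O(1/t)$ and*

$$m_{t+1}-m_t=\frac at\,A_t^{-1}\nabla\ell_{m_t}(\sigma_{t+1})+O(t^{-2}).$$

*Proof.* Put $\theta=m_t+z/\sqrt t$. Both $L_t(\theta)-L_t(m_t)$ and $-z^\top A_tz/2$ are at most $-c_0|z|^2$, and they differ by $O(|z|^3/\sqrt t)$. Therefore

$$\left|\frac{\mu_0(\theta)}{\mu_0(m_t)}e^{L_t(\theta)-L_t(m_t)}-e^{-z^\top A_tz/2}\right|\le\frac C{\sqrt t}\,(|z|+|z|^3)\,e^{-c_0|z|^2}.$$

The range of $z$ contains the ball of radius $c\sqrt t$ around the origin. Integrating against $1$, $z$, $zz^\top$ and $|z|^3$ gives (a) and (b).

For (c), let $\phi:=L_{t+1}-L_t$, whose derivatives are bounded. By (6) and the optimality of $m_{t+1}$,

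$$c_0t\,|m_{t+1}-m_t|^2\le L_t(m_t)-L_t(m_{t+1})\le\phi(m_{t+1})-\phi(m_t)\le C|m_{t+1}-m_t|.\tag{7}$$

So $m_{t+1}-m_t=O(1/t)$, and hence $A_{t+1}-A_t=O(1/t)$. By (b), $\nabla\phi(m_{t+1})=a\nabla\ell_{m_t}(\sigma_{t+1})+O(1/t)$. By Taylor's theorem, $\nabla L_t(m_{t+1})=-tA_t(m_{t+1}-m_t)+O(1/t)$. These two gradients sum to zero. □

**Lemma 3.** *(a) If all late dates are good, then $x_t=O(t^{-\gamma})$ for some $\gamma>0$, and the rule settles.*

*(b) For a stable rule, the following are equivalent: the rule settles; $\liminf D_t/t=0$; all late dates are good, for some $c_0$.*

*Proof.* Let $v_t:=K(\theta^*)-K(m_t)$. At good dates, $v_t$ is comparable to $|x_t|^2$, and $|\nabla K(m_t)|^2\ge cv_t$. At consecutive late good dates, Lemma 2(c) gives

$$v_{\tau+1}-v_\tau=-\frac a\tau\nabla K(m_\tau)^\top A_\tau^{-1}\nabla K(m_\tau)+\frac{h_{\tau+1}(\sigma_{\tau+1})}{\tau+1}+O(\tau^{-2}),$$

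where

$$h_{\tau+1}(s):=-a\nabla K(m_\tau)^\top A_\tau^{-1}\big(\nabla\ell_{m_\tau}(s)-\nabla K(m_\tau)\big).$$

These functions satisfy the hypotheses of Lemma 1. Thus, if $t$ is late and all dates in $[t,t']$ are good,

$$v_{t'}\le v_t-c\sum_{t\le\tau<t'}\frac{v_\tau}\tau+Ct^{-1/3}.\tag{8}$$

(a) Applied on $[\tau,2t]$, (8) gives $v_\tau\ge v_{2t}-Ct^{-1/3}$ for $t\le\tau\le2t$. Inserting this into (8) on $[t,2t]$ yields $(1+c/2)v_{2t}\le v_t+Ct^{-1/3}$. So $v$ decays geometrically along a doubling sequence of dates, and (8) controls the dates in between. Lemma 2(b) then shows that the rule settles.

(b) If the rule settles, then $\lambda_t\to0$, so $D_t/t\to0$. By (a), it remains to show that $\liminf D_t/t=0$ makes all late dates good.

By (4) and (F), there is $\eta>0$ such that every late date with $D_t\le\eta t$ is good, with $|x_t|\le C(D_t+|R_t|)/t$. Choose a late date $t_0$ with $D_{t_0}/t_0$ very small, and suppose that $D_\tau\le\eta\tau$ for $t_0\le\tau\le t$. By (8) and Lemma 2(b),

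$$|\lambda_{t+1}|\le C(|x_t|+1/t)\le C\big(D_{t_0}/t_0+t_0^{-1/6}\big).$$

The constants do not depend on $t_0$ or $t$, so $t_0$ can be chosen to make the right side at most $\eta$. Then $D_{t+1}\le\eta(t+1)$, and induction completes the proof. □

### Proof of Proposition 2

(a) Let $\epsilon:=\|\psi-\mathrm{id}\|_{C^2(\mathcal I)}$. Up to an additive constant, $L_t/t$ is within $C\epsilon+C|R_t|/t$ of $K$ in $C^2(\Theta)$, where $C$ depends only on the family. For small $\epsilon$, (F) makes all late dates good, so the rule settles by Lemma 3(a).

Similarly, $G_\psi$ is within $C\epsilon$ of $K-K(\theta^*)$ and has a critical point at $\theta^*$. By (F), it is negative elsewhere. Finally, $b=O(\epsilon)$, so the rule is stable.

(b) Here $\pi_\theta/\pi_{\theta^*}=1+g^\top(\theta-\theta^*)$ and $\nabla^2\ell_\theta=-\nabla\ell_\theta\nabla\ell_\theta^\top$. Hence $J=H$.

For a moderate rule, $|b|<1$, $(e^y\psi')'\ge c$ and $(e^{-y}\psi')'\le-c$ on $\mathcal I$. Integrating twice from zero gives

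$$a(1-e^{-y})+cy^2\ \le\ \psi(y)\ \le\ a(e^y-1)-cy^2.\tag{9}$$

Since $E[\pi_\theta/\pi_{\theta^*}]=1$, the upper bound gives $G_\psi<0$ away from $\theta^*$. So the rule is stable.

The Hessian of the $\tau$-th term of $L_t$ is $(\psi''-\psi')\nabla\ell_\theta\nabla\ell_\theta^\top\preceq-c\,g_\tau g_\tau^\top$. Therefore $\nabla^2L_t\preceq-ctI$ at late dates. The maximizer $m_t$ of $L_t$ on $\Theta$ then satisfies (6), although it need not lie in $\mathcal N$. By (3) and (6), $p_{t+1}-\pi_{m_t}\to0$. By (7), $m_{t+1}-m_t=O(1/t)$.

The "be the leader" inequality of online learning (Kalai and Vempala, 2005) now gives

$$L_t(m_t)-L_{t-1}(m_{t-1})\le L_t(m_t)-L_{t-1}(m_t)=\psi\big(\ell_{m_t}(\sigma_t)-\ln p_t(\sigma_t)\big)\to0 .$$

Hence $L_t(\theta^*)\le L_t(m_t)\le o(t)$. On the other hand, by (9),

$$L_t(\theta^*)=\sum_{\tau\le t}\psi(-\lambda_\tau)\ge-a\sum_{\tau\le t}(e^{\lambda_\tau}-1)+c\sum_{\tau\le t}\lambda_\tau^2 .$$

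We have $e^{\lambda_\tau}-1=g_\tau^\top(m_{\tau-1}-\theta^*)+o(1)$, so the first sum on the right is $o(t)$ by Lemma 1. Thus $\sum_{\tau\le t}\lambda_\tau^2=o(t)$, and $D_t=o(t)$ by Cauchy–Schwarz. The rule settles by Lemma 3(b). □

### Proof of Theorem 1

Put $k_i:=1/(1-br_i)$. Stability gives $k_i>1/2$. Decrease $\delta$ so that $\delta<k_i-1/2$ for all $i$. Define

$$\xi_i(t):=k_i\,t^{-k_i}\int_0^ts^{k_i-1}\,dW_i(s),\qquad U(u):=e^{u/2}\xi(e^u).$$

These processes depend on the rule only through $b$. They are the familiar limits of stochastic approximation with gain $k_i/t$ (Fabian, 1968). By Itô's formula,

$$tM\xi(t)+bJ\int_0^t\xi(s)\,ds=W(t),\qquad dU_i=-(k_i-\tfrac12)U_i\,du+k_i\,d\tilde W_i,\tag{10}$$

where $\tilde W$ is a Brownian motion with covariance $\Omega$. Thus $U$ is a stationary, ergodic Ornstein–Uhlenbeck process, with

$$EU_i^2=\frac{k_i^2\,\omega_i}{2k_i-1}=\frac{\omega_i}{1-b^2r_i^2}.$$

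Gaussian tail bounds and Borel–Cantelli give $|U(u)|^2=O(\ln u)$ almost surely. In particular, $\xi(t)=\tilde O(t^{-1/2})$.

If the rule settles, all late dates are good by Lemma 3. Set $x_t:=0$ at the finitely many earlier dates.

**Lemma 4.** *If a stable rule settles, then*

$$x_t=\xi(t)+O(t^{-1/2-\delta}),\qquad \sum_{\tau\le t}\lambda_\tau^2=\int_0^{\ln t}U^\top JU\,du+O(1).$$

*Proof.* **Step 1: an equation for $x_t$.** By Lemma 2(b),

$$\lambda_\tau=g_\tau^\top x_{\tau-1}+O(|x_{\tau-1}|^2+1/\tau).\tag{11}$$

Since $\psi'(y)=a(1+by)+O(y^2)$, the $\tau$-th term of $\nabla L_t(m_t)/a$ equals

$$g_\tau+\nabla^2\ell_{\theta^*}(\sigma_\tau)\,x_t+b\,g_\tau g_\tau^\top(x_t-x_{\tau-1})+O(|x_t|^2+|x_{\tau-1}|^2+1/\tau).$$

These terms sum to zero. Put $X_t:=\sum_{\tau<t}x_\tau$ and $Q_t:=\sum_{\tau\le t}(g_\tau g_\tau^\top-J)x_{\tau-1}$. Then

$$tMx_t+bJX_t=S_t-bQ_t+e_t,\tag{12}$$

where

$$e_t=\tilde O(t^{1/2})\,|x_t|+O\Big(t|x_t|^2+\sum_{\tau<t}|x_\tau|^2+\ln t\Big).$$

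**Step 2: a linear estimate.** Let $(y_t)$ be any sequence in $\mathbb R^d$, with $Y_t:=\sum_{\tau<t}y_\tau$. I claim that, for $\rho\ge1/2-\delta$,

$$tMy_t+bJY_t=O(t^\rho)\quad\Longrightarrow\quad y_t=O(t^{\rho-1}).\tag{13}$$

In coordinate $i$, the hypothesis reads $Y_{t+1}=\big(1-\frac{k_i-1}t\big)Y_t+O(t^{\rho-1})$. The product of the coefficients from a late date $\tau$ to date $t$ is $O((\tau/t)^{k_i-1})$. Since $\rho>1-k_i$, summation gives $Y_t=O(t^\rho)$. The hypothesis then gives the bound on $y_t$.

**Step 3: the rate.** By Lemmas 1 and 2(c), $Q_t=\tilde O(t^{1/2})$. If $x_t=O(t^{-\gamma})$ with $0<\gamma<1/2$, the right side of (12) is $\tilde O(t^{\max(1/2,\,1-2\gamma)})$. By (13), $x_t=\tilde O(t^{-\min(1/2,\,2\gamma)})$. Starting from Lemma 3(a) and repeating this finitely many times gives

$$x_t=\tilde O(t^{-1/2}),\qquad e_t=\tilde O(1).$$

**Step 4: removing $Q_t$.** Call $(t,t']$ a window if $t'\le t+t^{3/4}$. Across a window, $X$ and $Q$ change by $\tilde O(t^{1/4})$, and $S$ changes by $O(t^{1/2-\delta})$ by (5). So (12) gives $x_{t'}-x_t=O(t^{-1/2-\delta})$.

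Replace $x_{\tau-1}$ by $x_t$ throughout a window, and use $R_t=\tilde O(t^{1/2})$. This gives

$$\sum_{t<\tau\le t'}(g_\tau g_\tau^\top-J)x_{\tau-1}=O(t^{1/4-\delta}),\qquad \sum_{t<\tau\le t'}x_{\tau-1}^\top(g_\tau g_\tau^\top-J)x_{\tau-1}=\tilde O(t^{-1/4-\delta}).$$

Any subinterval of $(t,2t]$ is a union of $O(t^{1/4})$ windows. Summing over dyadic ranges,

$$Q_t=O(t^{1/2-\delta}),\qquad \sum_{\tau\le t}x_{\tau-1}^\top(g_\tau g_\tau^\top-J)x_{\tau-1}=O(1).\tag{14}$$

**Step 5: comparison with $\xi$.** By (10), the oscillation of $\xi$ on $[t,t+1]$ is $\tilde O(1/t)$. So the integral in (10) equals $\sum_{1\le\tau<t}\xi(\tau)+\tilde O(1)$. Subtract the first equation of (10) from (12), and use (5) and (14). The sequence $y_t:=x_t-\xi(t)$ then satisfies the hypothesis of (13) with $\rho=1/2-\delta$. This proves the first claim.

By (11) and (14), $\sum_{\tau\le t}\lambda_\tau^2=\sum_{\tau<t}x_\tau^\top Jx_\tau+O(1)$. By the first claim, this equals $\int_1^t\xi^\top J\xi\,ds+O(1)$. Substituting $s=e^u$ proves the second claim. □

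I now evaluate the logarithm of each side of the identity in (3).

*The left side.* Since $\lambda_t=\tilde O(t^{-1/2})$, (4) gives $A_t=aM+\tilde O(t^{-1/2})$. Put $w:=\pi_\theta(\sigma_\tau)/p_\tau(\sigma_\tau)-1$, which has mean zero under $\mu_{\tau-1}$. Then

$$\exp\psi(\ln(1+w))=1+aw+\tfrac12a(a+b-1)w^2+O(|w|^3).$$

By Lemma 2(b),

$$\int w^2\,d\mu_{\tau-1}=\frac{g_\tau^\top M^{-1}g_\tau}{a\tau}+\tilde O(\tau^{-3/2}),\qquad \int|w|^3\,d\mu_{\tau-1}=O(\tau^{-3/2}).$$

Lemma 1 therefore gives

$$\sum_{\tau\le t}\ln Z_\tau=\frac{a+b-1}2\Big(\sum_ik_ir_i\Big)\ln t+O(1).$$

*The right side.* By Lemma 2(a) and a Taylor expansion around $m_t$,

$$\ln\int e^{L_t}d\mu_0=L_t(\theta^*)+\frac{at}2\,x_t^\top Mx_t-\frac d2\ln t+O(1).$$

Since $\sum_\tau|\lambda_\tau|^3<\infty$,

$$L_t(\theta^*)=\sum_{\tau\le t}\psi(-\lambda_\tau)=-a\Lambda_t+\frac{ab}2\sum_{\tau\le t}\lambda_\tau^2+O(1).$$

Equate the two sides and apply Lemma 4:

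$$\Lambda_t=\frac b2\int_0^{\ln t}U^\top JU\,du+\frac12U(\ln t)^\top MU(\ln t)-\frac{d+(a+b-1)\sum_ik_ir_i}{2a}\,\ln t+O(1).\tag{15}$$

By Proposition 2(a), formula (15) also applies to Bayes' rule. There it reads $\Lambda^B_t=|W(t)|^2/(2t)-\frac d2\ln t+O(1)$. Define

$$\Delta_b(t):=\frac b2\int_0^{\ln t}\big(U^\top JU-E[U^\top JU]\big)du+\frac12U(\ln t)^\top MU(\ln t)-\frac{|W(t)|^2}{2t}.$$

Up to $O(1)$, the log-likelihood ratio $\Lambda_t-\Lambda_t^B$ equals $\Delta_b(t)$ plus $\ln t$ times

$$\frac12\sum_i\left[\frac{br_i\omega_i}{1-b^2r_i^2}+1-\frac1a-\frac{(a+b-1)r_i}{a(1-br_i)}\right].$$

This expression rearranges to (1).

If $b=0$, then $M=I$ and $\xi(t)=W(t)/t$, so $\Delta_0=0$.

If $b\neq0$, apply Itô's formula to $\sum_ir_iU_i^2/(2k_i-1)$, and use $|U(u)|^2=O(\ln u)$. This gives

$$\Delta_b(t)=\frac b2N(\ln t)+O(\ln\ln t),\qquad N(u):=\sum_i\frac{2r_ik_i}{2k_i-1}\int_0^uU_i\,d\tilde W_i .$$

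By ergodicity and $\Omega\succ0$, the ratio $\langle N\rangle_u/u$ has a finite, strictly positive limit. By the law of the iterated logarithm for continuous martingales, $N(u)/\sqrt{u\ln\ln u}$ has a finite positive upper limit and a finite negative lower limit. Rounding $t$ to an integer changes $\Delta_b$ by at most $O(\ln\ln t)$. The stated properties of $\Delta_b$ follow. □

### Proof of Theorem 4

As $\alpha\to1$, $\psi_\alpha$ tends to the identity in $C^2(\mathcal I)$. So Proposition 2(a) gives $\alpha_c<1$.

For $\theta\ne\theta^*$, the map $\alpha\mapsto G_\alpha(\theta)$ is strictly concave and vanishes at $\alpha=0$. Hence $G_\alpha(\theta)/\alpha$ is strictly decreasing. In particular, $\max G_\alpha>0$ for $\alpha<\alpha_c$.

For $\alpha>\alpha_c$, pick $\alpha'\in(\alpha_c,\alpha)$. Then $G_{\alpha'}\le0$. This implies that $G_\alpha<0$ away from $\theta^*$, and that $H-(1-\alpha')J\succeq0$. So $(1-\alpha)r_i<1$ for all $i$, and $\psi_\alpha$ is stable.

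The next step adapts the concavity argument of Orseau et al. (2017) and Massari (2020). For under-reaction, $Z_t=1$, so (3) gives $\max L_t\le d\ln t+C$. Strict convexity of $\psi_\alpha$ gives $\psi_\alpha(y)\ge\alpha y+cy^2$ on $\mathcal I$. Evaluating $L_t$ at $\theta^*$ and using Cauchy–Schwarz,

$$\alpha\Lambda_t\ge c\,D_t^2/t-d\ln t-C.\tag{16}$$

Moreover,

$$\Lambda^B_t\le\max_\theta\sum_{\tau\le t}\big(\ell_\theta-\ell_{\theta^*}\big)(\sigma_\tau)\le C|R_t|=o(t).$$

Therefore (2) holds whenever $\liminf D_t/t>0$.

Suppose instead that $\liminf D_t/t=0$. If $\alpha<\alpha_c$, then (4) makes $\max L_t$ grow linearly along a subsequence, which contradicts $\max L_t\le d\ln t+C$. This proves (i).

If $\alpha>\alpha_c$, the rule settles by Lemma 3(b). With $a=\alpha$ and $b=1-\alpha$, formula (1) becomes

$$\Gamma=\frac{d(1-\alpha)}{2\alpha}\big(T(\alpha)-1\big).$$

Theorem 1 and Proposition 1 now give (ii). □

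### Proof of Corollary 1

The derivative of $G_\alpha(\theta)$ at $\alpha=0$ is $E[\pi_\theta/\pi_{\theta^*}]-1$. If it is positive for some $\theta$, then $\alpha_c>0$ and Theorem 4(i) applies.

Otherwise, concavity in $\alpha$ gives $\alpha_c=0$. Every $\psi_\alpha$ is then stable, so $r_i\le1$. The process $e^{\Lambda_t}$ is a non-negative supermartingale, so $\Lambda_t$ is almost surely bounded above. By (16) and Lemma 3(b), the rule settles. Since $\omega_i=r_i\le1$, we have $T(\alpha)\le1/(2-\alpha)<1$, and agent NB vanishes. □
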